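# A Short Proof of the Convergence of AdaGK-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGK-SGD (Ye et al. 2025) is a local method for distributed training. Each worker is pulled, for an adaptively chosen lifetime, toward the last average of the other workers' models. In this paper, we derive its convex and non-convex convergence theorems from one short argument. We measure the whole run in a single root-mean-square norm, so that one triangle inequality controls both the drift within a round and the memory between rounds. One potential inequality then serves both scenarios. We obtain the theorems with their stated learning rates and their stated meaning of $O(\cdot)$, together with a bound whose constants are explicit. Two examples show that the hidden constant cannot be independent of the averaging period or the number of workers, and that the workers must share one lifetime.

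## Introduction

Local methods such as Local SGD save communication by averaging the models of $N$ workers only once every $\tau$ steps. AdaGK-SGD adds a correction toward stale global knowledge between two averaging steps. Its main theoretical result (Ye et al. 2025, Theorems 1 and 2) is that the error after $T$ iterations is $O(\Gamma_T)$, where

$$\Gamma_T=\frac{\sigma}{\sqrt{NT}}+\frac{\rho^{1/3}\tau^{1/3}\left(\sigma^{2/3}+h^{2/3}\right)}{T^{2/3}}+\frac{\tau}{T}.\tag{1}$$

Here $\sigma$ is the noise level, $h$ is the heterogeneity, and $\rho\in(1-2/\tau,1)$.

The correction complicates the usual analysis in two ways. *1) The average model no longer takes SGD steps*, because it is pulled back toward an earlier point. *2) Averaging no longer erases disagreement*, because the correction remembers the previous round. This leads to the question: *can one elementary argument handle both effects in both scenarios?*

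### More Related Works and the Novelty

**Analyses of Local SGD.** The standard route combines a descent lemma with a recursion for the consensus error, which is unrolled and summed. This is done once for convex and once for non-convex objectives (Koloskova et al. 2020; Chen et al. 2021). The theorems of Ye et al. have the same form as those of Chen et al. Their own proof is in an appendix that was not available to us, so we compare with published arguments for Local SGD, which is the case of zero lifetime.

The closest of these is by Karimireddy et al. (2020, Lemmas 7 and 8). From it we take the view of a round as one inexact gradient step, and the convex case of Lemma 1(c) below. The short tutorial proof of Wang et al. (2021) treats only convex objectives with uniformly bounded heterogeneity.

**Local Methods with Corrections.** Wang et al. (2020) write proximal local updates as weighted sums of gradients, as we do. FedInit (Sun, Shen, and Tao 2023) has the same kind of memory between rounds as AdaGK-SGD. Its analysis uses a further recursion for that memory and requires a small memory coefficient.

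**Proof Techniques.** Smooth potentials are a standard way to unify results in stochastic approximation (Karimi et al. 2019). Qiu et al. (2024) bound the drift within a round of shuffled FedAvg by a pathwise triangle inequality. The tuning of the learning rate follows Koloskova et al. (2020).

Our simplification is to take a norm over rounds, workers and randomness together, and to postpone squaring until the drift has been bounded. The drift recursion, the memory recursion and their summations then become the single line (11).

### Contributions

- Methodologically, we give one proof for both scenarios. It solves no recursive inequality and cites only two textbook facts about smooth functions. It includes heterogeneous Local SGD as a special case.
- Theoretically, we prove the two theorems of Ye et al. and a stronger finite-time bound with explicit constants.
- On the negative side, we show that (1) is false as a bound uniform in $\tau$ or $N$ at the stated learning rate. Our explicit bound has $\tau^{2/3}h^{2/3}$ where (1) has $\tau^{1/3}h^{2/3}$.

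## Preliminaries

The norm $\|\cdot\|$ is Euclidean, and a bar denotes the average over workers. As in Ye et al., $a_T=O(b_T)$ means that $a_T\le Cb_T$ for a constant $C$ independent of $T$.

Let $f$ have an $L$-Lipschitz gradient, and put $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Then (Nesterov 2004, Lemma 1.2.3 and Theorem 2.1.5)

$$B_f(y,x)\le\frac L2\|y-x\|^2,\qquad\text{and for convex }f,\quad \|\nabla f(y)-\nabla f(x)\|^2\le 2LB_f(y,x).\tag{2}$$

### Problem Definition and Assumptions

The workers minimize $l=\frac1N\sum_{i=1}^N l_i$ over $\mathbb R^d$, where $N\ge2$. They start from a common square-integrable point $x_0$. The assumptions are those of Ye et al., with their implicit conventions written out.

**Assumption 1** (Smoothness). *Every $\nabla l_i$ is $L$-Lipschitz.*

**Assumption 2** (Noise). *A stochastic gradient of worker $i$ at $w$ is $g_i=\nabla l_i(w)+n_i$. Given the history before the step, $n_i$ has mean zero and second moment at most $\sigma^2$, where $\sigma>0$.*

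**Assumption 3** (Convex scenario). *Every $l_i$ is convex, $w^*$ minimizes $l$, and $h^2=\frac1N\sum_i\|\nabla l_i(w^*)\|^2$.*

**Assumption 4** (Non-convex scenario). *The loss $l$ is nonnegative, and $\frac1N\sum_i\|\nabla l_i(w)-\nabla l(w)\|^2\le h^2$ for all $w$.*

Ye et al. write $\hat h$ for the last constant. Nonnegativity is implicit in their use of $l(x_0)$ as the initial gap.

We write $\bar\sigma^2$ for a bound on the conditional second moment of $\bar n$. The choice $\bar\sigma=\sigma$ is always valid, and $\bar\sigma=\sigma/\sqrt N$ is valid when the workers sample independently.

## Adaptive Global Knowledge Guided Distributed SGD

We restate Equations 7–14 of Ye et al. round by round.

### $\mathcal D$-Distributed Training Strategy

Round $r$ starts from $w^0_{r,i}=x_r$. With a weight $\alpha\in[0,1)$ and switches $\psi_{r,t}\in\{0,1\}$, the updates for $0\le t<\tau$ are

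$$w^{t+1}_{r,i}=(1-\alpha\psi_{r,t})\left(w^t_{r,i}-\eta g^t_{r,i}\right)+\alpha\psi_{r,t}Z_{r,i},\qquad x_{r+1}=\bar w^\tau_r.\tag{3}$$

For $k=r\tau+t$ we write $\bar w^{(k)}=\bar w^t_r$.

### $\mathcal G$-Global Knowledge Auxiliary Variable

The anchor $Z_{r,i}$ is the average of the other workers' models at the end of the previous round:

$$Z_{r,i}=x_r-\frac{w^\tau_{r-1,i}-x_r}{N-1},\qquad Z_{0,i}=x_0.\tag{4}$$

The pseudocode of Ye et al. starts instead from $Z_{0,i}=0$. Remark 1 covers that choice.

### $\mathcal M$-Maximum Lifetime of Global Knowledge

The switch is on for the first $\mathcal M$ steps of a round. The *convex rule* keeps it on while the expected cosine between $g^t_{r,i}$ and the proposed correction $Z_{r,i}-(w^t_{r,i}-\eta g^t_{r,i})$ is nonpositive. The *non-convex rule* first keeps it on while the expected average cosine between a worker's gradient and the others' gradients is nonpositive, and then applies the convex rule.

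Both rules define one lifetime through expectations. We use only the following consequence: *the switches of a round are common to all workers and are determined when the round begins.* Our results hold for every schedule with this property. They do not cover the heuristic based on observed training losses that Ye et al. suggest as a practical substitute for the rules.

Suppressing $r$, put $p_{s,t}=\prod_{j=s}^{t-1}(1-\alpha\psi_{r,j})\in(0,1]$. Fix constants $\theta,\lambda\in(0,1]$ such that in every round

$$\sum_{s<\tau}p_{s,\tau}\ge\theta\tau,\qquad \frac{1-p_{0,\tau}}{N-1}\le1-\lambda.\tag{5}$$

This is no restriction, since $\theta=\lambda=(1-\alpha)^\tau$ always works. Better values are usually available:

- If $N\ge3$, take $\lambda=1/2$.
- If all lifetimes are at most $\tau/2$, take $\theta=1/2$.
- For the weight $\alpha=2/(N+2)$ used by Ye et al., take $\theta=N/(N+2\tau)$. Indeed, the sum in (5) is at least $\frac N2\left(1-(1+2/N)^{-\tau}\right)\ge\frac{N\tau}{N+2\tau}$.

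## The Convergence of AdaGK-SGD

This section states the results, and the Appendix proves them. The learning rate of Ye et al. is

$$\eta=\min\left\{\eta_0,\ \left(\frac{r_0}{r_1(T+1)}\right)^{1/2},\ \left(\frac{r_0}{r_2(T+1)}\right)^{1/3}\right\}\tag{6}$$

with $\eta_0=N/(12L\tau)$. We take $\rho>0$, which is automatic for $\tau\ge2$ and keeps (1) positive for $\tau=1$.

### Convex Scenario

**Theorem 1.** *Let Assumptions 1–3 hold. Use (6) with $r_0=2N\mathbb E\|x_0-w^*\|^2$, $r_1=2\sigma^2/N^2$ and $r_2=12L(1+\rho\tau)(3h^2+\sigma^2)/N^2$. Then $\hat w^{(T)}=\frac1{T+1}\sum_{k=0}^T\bar w^{(k)}$ satisfies*

$$\mathbb E\left[l(\hat w^{(T)})-l(w^*)\right]=O(\Gamma_T).$$

### Non-Convex Scenario

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Use (6) with $r_0=8N\mathbb E\,l(x_0)$, $r_1=4L\sigma^2/N^2$ and $r_2=24L(1+\rho\tau)(3h^2+\sigma^2)/N^2$. Then*

$$\frac1{T+1}\sum_{k=0}^T\mathbb E\|\nabla l(\bar w^{(k)})\|^2=O(\Gamma_T).$$

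### One Bound for Both Scenarios

Define a potential $\Phi$ and an error $e\ge0$ as follows.

| Scenario | $\Phi(x)$ | $e(x)^2$ |
|---|---|---|
| Convex | $\frac L2\Vert x-w^*\Vert^2$ | $2L\,(l(x)-l(w^*))$ |
| Non-convex | $l(x)$ | $\Vert\nabla l(x)\Vert^2$ |

In both rows $\Phi$ is nonnegative and has an $L$-Lipschitz gradient. Put $\Phi_0=\mathbb E\Phi(x_0)$ and $\mathcal E_T=\frac1{T+1}\sum_{k=0}^T\mathbb E\,e(\bar w^{(k)})^2$.

**Theorem 3.** *In either scenario, if $0<\eta\le\theta\lambda/(12L\tau)$, then for every $T\ge0$*

$$\mathcal E_T\le\frac{16}{\theta}\left(\frac{\Phi_0}{\eta(T+1)}+\eta L\bar\sigma^2+\frac{4\eta^2L^2}{\lambda^2}\left(\tau\sigma^2+\tau^2h^2\right)\right).\tag{7}$$

**Corollary 1.** *Let the workers sample independently. Use (6) with $\eta_0=\theta\lambda/(12L\tau)$, $r_0=\Phi_0$, $r_1=L\sigma^2/N$ and $r_2=4L^2(\tau\sigma^2+\tau^2h^2)/\lambda^2$. Then for every $T\ge1$*

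$$\mathcal E_T\le\frac{32}{\theta}\left(\sigma\sqrt{\frac{L\Phi_0}{NT}}+\left(\frac{2L\Phi_0}{\lambda T}\right)^{2/3}\left(\tau\sigma^2+\tau^2h^2\right)^{1/3}+\frac{6L\Phi_0\tau}{\theta\lambda T}\right).\tag{8}$$

### Transient Stage Comparison

Treat $\theta,\lambda,L,\Phi_0,\sigma$ and $h$ as constants. The first term of (8) dominates after order $N^3\tau^2$ iterations if $h=0$, and after order $N^3\tau^4$ iterations otherwise. These are the orders known for Local SGD (Chen et al. 2021), for which a term $(\tau h/T)^{2/3}$ also appears in lower bounds (Glasgow, Yuan, and Ma 2022). The factor $\rho$ does not affect these orders, since $1/3<\rho<1$ for $\tau\ge3$.

## Parametric Analysis

Two stronger readings of Theorems 1 and 2 are false. Both propositions use $\alpha=2/(N+2)$ and the learning rates and lifetime rules of Ye et al.

**Proposition 1** (Dependence on $\tau$ and $N$). *In each of Theorems 1 and 2, the constant cannot be chosen independently of $\tau$, even for one fixed problem. Nor can it be chosen independently of $N$.*

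**Proposition 2** (Separate lifetimes). *Suppose that each worker applies the rule separately and obtains its own lifetime. Then there is a problem satisfying Assumptions 1–4 on which neither error in Theorems 1 and 2 tends to zero as $T\to\infty$.*

## Conclusion

In this paper, we reduced the convergence of AdaGK-SGD to two triangle inequalities and one telescoping sum. Convexity enters only through the choice of potential and error. The argument yields the stated theorems and makes their dependence on all parameters explicit. We do not claim that the dependence on $\theta$ and $\lambda$ is optimal.

## Appendix

### A. Proof of Theorem 3

The two scenarios are treated separately only in the following lemma, which does not involve the algorithm.

**Lemma 1.** *For all $x,y,w_1,\dots,w_N\in\mathbb R^d$:*

*(a)* $\|\nabla l(x)\|\le e(x)$ *and* $\left(\frac1N\sum_i\|\nabla l_i(x)\|^2\right)^{1/2}\le e(x)+h$;

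*(b)* $e(y)\le e(x)+L\|y-x\|$;

*(c)* $2\left\langle\nabla\Phi(x),\frac1N\sum_i\nabla l_i(w_i)\right\rangle\ge e(x)^2-\frac{L^2}N\sum_i\|w_i-x\|^2$.

*Proof.* In the non-convex scenario, (a) and (b) are triangle inequalities. Part (c) follows from $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$, Jensen's inequality and Assumption 1.

In the convex scenario, averaging (2) over the workers gives $\frac1N\sum_i\|\nabla l_i(x)-\nabla l_i(w^*)\|^2\le e(x)^2$. Since $\nabla l(w^*)=0$, this implies (a). By (2) and (a),

$$e(y)^2\le e(x)^2+2Le(x)\|y-x\|+L^2\|y-x\|^2,$$

which is (b). Finally, $B_{l_i}(x,w_i)-B_{l_i}(w^*,w_i)\le\frac L2\|w_i-x\|^2$ reads

$$\langle\nabla l_i(w_i),x-w^*\rangle\ge l_i(x)-l_i(w^*)-\tfrac L2\|w_i-x\|^2.$$

Averaging and multiplying by $2L$ gives (c). ∎

**The norm.** Run $R=\lceil(T+1)/\tau\rceil$ full rounds. For a random family $X=(X_{r,i})$ define

$$\|X\|_R^2=\frac1{RN}\sum_{r=0}^{R-1}\sum_{i=1}^N\mathbb E\|X_{r,i}\|^2.$$

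Averaging over the workers and subtracting that average are orthogonal projections, so neither increases this norm. Put $u^t_{r,i}=w^t_{r,i}-x_r$, $z_{r,i}=Z_{r,i}-x_r$, and

$$\varepsilon=\|e(x_r)\|_R,\qquad\delta=\max_{0\le t\le\tau}\|u^t\|_R,\qquad Q=\varepsilon+L\delta.$$

These numbers are finite, because Assumptions 1 and 2 make every iterate square-integrable.

By Lemma 1(b), $\|e(\bar w^t_r)\|_R\le Q$ for every $t$. The indices $k\le T$ involve only $m=\min\{\tau,T+1\}$ values of $t$, and $mR\le2(T+1)$. Hence

$$\mathcal E_T\le2Q^2,\tag{9}$$

and it suffices to bound $Q$.

**Two triangle inequalities.** The update (3) gives the identity

$$u^t=(1-p_{0,t})z-\eta\sum_{s<t}p_{s,t}\nabla l_i(w^s)-\eta\sum_{s<t}p_{s,t}n^s.\tag{10}$$

We bound its three terms.

- By (4), $z_{r,i}=-(u^\tau_{r-1,i}-\bar u^\tau_{r-1})/(N-1)$ and $z_{0,i}=0$. Thus $\bar z=0$ and $\|z\|_R\le\delta/(N-1)$. By (5), the first term has norm at most $(1-\lambda)\delta$.
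- By Lemma 1(a) and Assumption 1, the family $\nabla l_i(w^s_{r,i})$ has norm at most $Q+h$. Its worker average has norm at most $Q$.
- The weights are at most 1 and are known when the round begins, so the noise summands are orthogonal. Their sum has norm at most $\sqrt\tau\sigma$. Its worker average has norm at most $\sqrt\tau\bar\sigma$.

Taking norms in (10) and in its worker average therefore gives

$$\delta\le(1-\lambda)\delta+\eta\tau(Q+h)+\eta\sqrt\tau\sigma,\tag{11}$$

$$\|\bar u^\tau\|_R\le\eta\tau Q+\eta\sqrt\tau\bar\sigma.\tag{12}$$

**One telescoping sum.** Apply (2) to $\Phi$ along the step $x_{r+1}-x_r=\bar u^\tau_r=-\eta\sum_{s<\tau}p_{s,\tau}\bar g^s_r$. The noise contributes zero to the expected linear term, so Lemma 1(c) and (5) give

$$\mathbb E\Phi(x_{r+1})\le\mathbb E\Phi(x_r)-\frac{\eta\tau\theta}2\mathbb E\,e(x_r)^2+\frac{\eta L^2}{2N}\sum_{s<\tau}\sum_i\mathbb E\|u^s_{r,i}\|^2+\frac L2\mathbb E\|\bar u^\tau_r\|^2.$$

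Average over $r$, and use $\Phi\ge0$ and (12):

$$\theta\varepsilon^2\le\frac{2\Phi_0}{\eta\tau R}+L^2\delta^2+2\eta\tau LQ^2+2\eta L\bar\sigma^2.\tag{13}$$

**Combining the bounds.** Put $\nu=\eta L(\tau h+\sqrt\tau\sigma)/\lambda$. Since $\eta\tau L\le\theta\lambda/12$, inequality (11) gives $L\delta\le\theta Q/12+\nu$. With (13), this yields

$$\frac\theta2Q^2\le\theta\varepsilon^2+L^2\delta^2\le\frac{2\Phi_0}{\eta\tau R}+2\eta L\bar\sigma^2+4\nu^2+\left(\frac1{36}+\frac16\right)\theta Q^2.$$

The last term is at most $\theta Q^2/4$, so

$$Q^2\le\frac8\theta\left(\frac{\Phi_0}{\eta\tau R}+\eta L\bar\sigma^2+2\nu^2\right).$$

Now (7) follows from (9), $\tau R\ge T+1$ and $\nu^2\le2\eta^2L^2(\tau\sigma^2+\tau^2h^2)/\lambda^2$. ∎

### B. Proofs of Theorems 1 and 2 and Corollary 1

If $r_0=0$, then $\eta=0$ and the iterates stay at a minimizer. Otherwise $1/\eta$ is at most the sum of the reciprocals of the three entries of (6), so

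$$\frac{r_0}{\eta(T+1)}+r_1\eta+r_2\eta^2\le2\sqrt{\frac{r_0r_1}{T}}+2r_2^{1/3}\left(\frac{r_0}T\right)^{2/3}+\frac{r_0}{\eta_0T}.\tag{14}$$

Substituting the parameters of Corollary 1 turns (7) into (8).

Now take the parameters of Theorem 1 or 2, and $\bar\sigma=\sigma$. The right side of (7) is at most a constant times the left side of (14), and the three terms on the right of (14) are at most constants times the three terms of $\Gamma_T$. These constants depend only on $N,\tau,\alpha,\rho,L$ and $r_0$.

Since $\eta\to0$, Theorem 3 applies to all but finitely many $T$. For the remaining $T$, the error $\mathcal E_T$ is finite and $\Gamma_T>0$, so enlarging the constant covers them. Thus $\mathcal E_T=O(\Gamma_T)$, which is Theorem 2. In the convex scenario, Jensen's inequality gives $\mathbb E[l(\hat w^{(T)})-l(w^*)]\le\mathcal E_T/(2L)$, which proves Theorem 1. ∎

**Remark 1.** If $Z_{0,i}=0$, apply Appendix A from round 1 onward. We still have $\bar z_1=0$. The bound on $\|z\|_R$ gains a term $c/\sqrt R$, where $c^2=\frac1N\sum_i\mathbb E\|z_{1,i}\|^2$, so $\nu$ gains $Lc/(\lambda\sqrt R)$. Since $\eta\le\eta_0$, the quantities $c$ and $\mathbb E\Phi(x_1)$ and the errors in round 0 are bounded independently of $T$. Hence $\mathcal E_T=O(1/(\eta T)+\eta+1/T)=O(T^{-1/2})$, and Theorems 1 and 2 remain true.

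### C. Proofs of Propositions 1 and 2

Let $H$ be the Huber function on $\mathbb R$, with $H(0)=0$ and $H'(w)=\max\{-1,\min\{w,1\}\}$. In all examples $L=1$ and $x_0=1$.

**Proof of Proposition 1.** We adapt the two-worker drift example of Karimireddy et al. (2020). Take $l_1=H+w$ and $l_2=-w$ with exact gradients, so that $l=H/2$ and $w^*=0$. The assumptions hold with $\sigma=1$, with $h=1$ in Assumption 3, and with $h=3/2$ in Assumption 4.

Let $\tau=R^2$, $T+1=R^3$ and $R\to\infty$. Then $\Gamma_T\to0$. The entries of (6) have orders $R^{-2}$, $R^{-3/2}$ and $R^{-5/3}$, so $\eta=1/(6\tau)$ for large $R$.

*Theorem 1.* Consider the run with zero lifetime, and put $b_t=1-(1-\eta)^t\le\eta t$. If $x_r\in[1/12,1]$, then $w^t_{r,1}=(1-\eta)^t(x_r+1)-1$ and $w^t_{r,2}=x_r+\eta t$. Thus

$$\bar w^t_r=\left(1-\tfrac{b_t}2\right)x_r+\tfrac12(\eta t-b_t)\ge\tfrac12x_r.$$

At $t=\tau$ this is a convex combination of $x_r$ and $\eta\tau/b_\tau-1$. The latter tends to $\frac1{6(1-e^{-1/6})}-1=0.0856\ldots>1/12$. So for large $R$ every $x_r$ lies in $[1/12,1]$, and $\hat w^{(T)}\ge1/24$.

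Along this run $g_1>0>g_2$ and $z_{r,1}\ge0\ge z_{r,2}$. The proposed correction $z_{r,i}+\eta\sum_{s\le t}g^s_{r,i}$ therefore has the sign of $g^t_{r,i}$, so the convex rule does select zero lifetime.

*Theorem 2.* Consider the run with full lifetime. Here $\sum_{s<t}p_{s,t}\le1$ and $|g_i|\le2$, and after round 0 each anchor is an iterate of the previous round. By (10) and induction on $r$, all iterates lie within $2\eta R=1/(3R)$ of 1. Hence $g_1>0>g_2$, so the non-convex rule does select full lifetime. Moreover, $l'(\bar w^{(k)})\ge1/3$ for all $k\le T$.

In both cases the error stays bounded away from zero while $\Gamma_T\to0$.

*Dependence on $N$.* Take all $l_i=w^2/2$ with exact gradients, $\sigma=1$, $\tau=2$ and $T=1$. Every entry of (6) tends to infinity with $N$, and $\bar w^{(1)}\le1-\eta/2$. Both errors are therefore unbounded, while $\Gamma_1$ is bounded. ∎

**Proof of Proposition 2.** The mechanism is the objective inconsistency of Wang et al. (2020). Take $N=2$, $\tau=1$, $l_1=H+2w$ and $l_2=H-2w$, so that $l=H$. Worker 1 has exact gradients $g_1\in[1,3]$. Worker 2 has independent centered noise $\zeta_r$, equal to $32$ with probability $15/16$ and to $-480$ otherwise. Then $\mathbb E\cos(g_1,g_2)=7/8>0$, so the two rules coincide. In round 0 the proposed correction is $\eta g_i$, and neither worker is guided.

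Consider the run in which only worker 1 is guided in the rounds $r\ge1$. Write $z_r=z_{r,1}=-z_{r,2}$. Then $z_1=\eta(2-\zeta_0/2)$, and for $r\ge1$

$$x_{r+1}=x_r+\frac{z_r}4-\eta\left(\frac{g_1}4+\frac{g_2}2\right),\qquad z_{r+1}=-\frac{z_r}4+\eta\left(\frac{g_1}4-\frac{g_2}2\right).\tag{15}$$

Since $g_1/4-g_2/2=3/2-H'(x_r)/4-\zeta_r/2$, we obtain

$$\Big|z_r+\frac\eta2\sum_{j=0}^{r-1}\left(-\tfrac14\right)^j\zeta_{r-1-j}\Big|\le3\eta.$$

With probability at least $3/4$, we have $\zeta_s=32$ for all $\max\{0,r-3\}\le s\le r$. On this event the sum is at least $32\cdot\frac{13}{16}-\frac{480}{48}=16$, so $z_r\le-5\eta$. The proposed correction $z_r+\eta g_1$ then opposes $g_1$, while $-z_r+\eta g_2$ has the sign of $g_2$. The expected cosine is thus at most $-1/2$ for worker 1 and at least $1/2$ for worker 2. By induction, the separately applied rules produce exactly this run.

By (15), the increment of $x_r+z_r/5$ in round $r\ge1$ is $-\eta(g_1+3g_2)/5\ge-3\eta\zeta_r/5$. Since $|z_r|/\eta$ is bounded, there is an absolute constant $C$ with

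$$x_r\ge1-C\eta-\frac{3\eta}5\sum_{s=1}^{r-1}\zeta_s.$$

Recall that $\eta\to0$ as $T\to\infty$. We have $\mathbb E\hat w^{(T)}\ge1-C\eta$, so by Jensen's inequality the error in Theorem 1 does not vanish. By the central limit theorem, the last sum is nonpositive with probability tending to $1/2$ as $r\to\infty$. Hence $\mathbb E\,l'(x_r)^2\ge1/4$ for all large $r$ and small $\eta$, and the error in Theorem 2 does not vanish either. ∎
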